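# FIVE REPLICATIONS TURN CONVERGENCE IN PROBABILITY INTO ALMOST SURE CONVERGENCE FOR ANALYTIC STOCHASTIC MULTIOBJECTIVE PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the sample average approximation (SAA) of stochastic multiobjective optimization problems with complementarity constraints (SMOPCC) over a compact convex subanalytic set. The integrands are analytic in the decision variable, and their holomorphic extensions have an envelope with finite third moment. No constraint qualification, error bound or metric regularity is assumed, and the problem may depend on infinitely many moments of the distribution. For the Pareto set, the Pareto front and the C-, M- and S-stationary sets, we prove that the truncated Hausdorff error either vanishes with probability tending to one, or has an exact order $N^{-\gamma}$, with $\gamma\ge0$ rational, and a limit law. SAA may converge in probability without converging with probability one (w.p.1). We show that the median of five independent SAA solution sets converges w.p.1 if and only if SAA converges in probability, and that it does so with the same exponent. No rule that sees only four current solution sets has this property. For $C^\infty$ integrands, no fixed number of sets suffices.

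**Key words:** *SMOPCC, stability, sample average approximation, replications, subanalytic sets.*

**Mathematics Subject Classification:** *90C15, 90C29, 90C31, 90C33, 32B20.*

## 1 Introduction

Decision problems with conflicting goals, an equilibrium at a lower level and uncertain data lead to multiobjective programs whose objectives and constraints are expectations. These expectations are usually replaced by sample averages. One then has to know whether the resulting solutions approach the true ones, and how fast.

The model of this paper is the SMOPCC

$$\begin{array}{ll}\min & \mathbb E_P[f(z,\xi)]\\ \text{s.t.} & z\in Z,\\ & 0\le \mathbb E_P[G(z,\xi)]\perp \mathbb E_P[H(z,\xi)]\ge0,\end{array}\tag{1.1}$$

where $Z\subset\mathbb R^n$, the random vector $\xi$ has distribution $P$, and $f,G,H$ take values in $\mathbb R^s,\mathbb R^m,\mathbb R^m$. The SAA problem replaces $P$ by the empirical measure of $N$ independent observations.

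Fliege and Xu [8] studied SAA for multiobjective programs, and Lin, Zhang and Liang [17] did so for (1.1). Liu and Liang [18], building on [19], treated general perturbations of $P$. They assume a uniform error bound for optimal solutions, and metric regularity for their exponential estimate on M-stationary points. Recently, Li, Wang and Chen [16] bounded the Pareto stationarity residual over a fixed convex set. With one objective, limit laws for solutions are known under regularity conditions [14], and almost sure rates under growth conditions [1, 21]. Without such conditions, SAA with expectation constraints can fail altogether [15].

We ask what remains true when all regularity conditions are dropped. The usual argument combines continuity of the solution set with a law of large numbers. It is not available here, because the Pareto set can be discontinuous at $P$ and still be approached in probability. Along almost every sample path, SAA may then return a wrong answer infinitely often.

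A standard remedy is to solve several independent SAA problems and take a median [13, 20]. If the failure probability is $O(N^{-\beta})$, the Borel–Cantelli lemma gives almost sure convergence with about $2/\beta$ replications. Hofstadler and Rudolf [11] prove a result of this type for randomized integration. That argument needs a polynomial bound in advance, and the number of replications depends on its exponent. We remove both limitations.

For analytic problems, in the sense of Assumption 2.2, our contributions are the following.

1. The truncated Hausdorff error of SAA has a rational exponent and a limit law, unless it vanishes with probability tending to one. SAA converges in probability exactly when the solution set is stable along a dense set of directions of perturbation (Theorems 3.10 and 4.3).

2. The median of five replications converges w.p.1 exactly when SAA converges in probability, and with the same exponent (Theorem 4.3). The number five does not depend on $n,s,m$, on $P$, or on how degenerate the problem is.

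3. Among rules that see only the current solution sets, four replications do not suffice, even for polynomial integrands and Gaussian noise. If analyticity is weakened to $C^\infty$ smoothness, no fixed number suffices (Theorem 4.4).

The number five has a geometric explanation. When SAA converges in probability, it can fail only very near a set of codimension one. Three simultaneous failures therefore require a random walk to come very near a set of codimension three, which happens only finitely often. Two simultaneous failures can recur, as the planar random walk does.

The main difficulty is that the sampling error lies in an infinite-dimensional space of functions. For finitely many moments one can use finite-dimensional real geometry, as in the statistics of singular models [6]. We prove an infinite-dimensional substitute in Theorem 3.6. It is modelled on Gabrielov's theorem of the complement [9]. Its proof borrows the use of finite generation from Denef and van den Dries [4], and the idea of enclosing boundaries in small existential sets from Wilkie [25].

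Section 2 fixes the setting and quotes the results we need. Section 3 contains the stability analysis. Section 4 treats empirical measures and proves sharpness.

## 2 Preliminaries

We write $d(x,A)$ for the distance from a point to a set, with $d(x,\emptyset)=\infty$. The Hausdorff distance is $\mathbb H$, with $\mathbb H(\emptyset,\emptyset)=0$ and $\mathbb H(A,\emptyset)=\infty$ for $A\neq\emptyset$. Let $I=[0,1]$. A map is *analytic on $I^k$* if it is real analytic on a neighborhood of $I^k$. For $D\subset X\times Y$, the fibre over $x$ is $D_x$. Positive constants $c,C$ may change from line to line. Where measurability is not established, Prob denotes outer probability and convergence in distribution is understood as in [24].

### 2.1 Solution sets of SMOPCC

**Definition 2.1.** Consider (1.1) with deterministic data $(f,G,H)$. A feasible point $z$ is *Pareto optimal* if no feasible $z'$ satisfies $f(z')\le f(z)$ and $f(z')\ne f(z)$. It is *weakly Pareto optimal* if no feasible $z'$ improves every objective strictly. The *Pareto front* is the image of the Pareto set under $f$.

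Suppose that $z$ is feasible and that there are $\tau\ge0$ with $\sum_i\tau_i=1$ and $u,v\in\mathbb R^m$ such that

$$0\in\nabla f(z)\tau-\nabla G(z)u-\nabla H(z)v+\mathcal N_Z(z),\qquad u_iG_i(z)=v_iH_i(z)=0\quad(i=1,\dots,m),$$

where $\mathcal N_Z$ is the normal cone. Following [17], $z$ is *C-stationary* if the multipliers can be chosen so that $u_iv_i\ge0$ whenever $G_i(z)=H_i(z)=0$. For *M-stationarity* the requirement on these indices is $u_iv_i=0$ or $\min(u_i,v_i)>0$. For *S-stationarity* it is $u_i,v_i\ge0$.

Write $F=(f,G,H)$ and $F_P=\mathbb E_P[F(\cdot,\xi)]$. The next assumption is in force everywhere except in Theorem 4.4(ii).

**Assumption 2.2.** The set $Z$ is compact, convex and subanalytic. There is a bounded open set $\mathcal O\subset\mathbb C^n$ containing $Z$ on which $F(\cdot,\xi)$ is holomorphic, real at real points, and measurable in $\xi$. Moreover,

$$\sup_{z\in\mathcal O}\|F(z,\xi)\|\le\kappa(\xi),\qquad \mathbb E_P[\kappa(\xi)^3]<\infty .$$

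The distribution $P$ may be discrete or continuous, and no continuity in $\xi$ is required.

Fix an open set $\mathcal O'\supset Z$ with closure in $\mathcal O$. The square integrable holomorphic maps $\mathcal O'\to\mathbb C^{s+2m}$ form a separable Hilbert space, which we regard as a real one. The noise

$$X:=F(\cdot,\xi)-F_P$$

is a centered random element of this space. Let $\mathcal X$ be the closed linear span of its support, and let $U$ be the open unit ball of $\mathcal X$. We exclude the trivial case $\mathcal X=\{0\}$.

Let $W$ be the centered Gaussian element with the covariance of $X$. This covariance is injective on $\mathcal X$, so $W$ gives positive probability to every ball in $\mathcal X$.

Choose one of the following: the feasible set, the Pareto set, the weak Pareto set, the Pareto front, or the set of C-, M- or S-stationary points. For $w\in\mathcal X$, let $S(w)$ be the chosen set for the data $F_P+w$. It may be empty. The true set is $S(0)$, and the truncated error is

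$$e(w):=\min\{1,\mathbb H(S(w),S(0))\}.$$

### 2.2 Subanalytic sets and critical values

"Subanalytic" means globally subanalytic. We use the following standard facts [2, 5].

- The class of subanalytic sets is closed under first-order definitions.
- A subanalytic set $T$ is a finite union of connected analytic submanifolds, and $\dim(\operatorname{cl}T\setminus T)<\dim T$ if $T\ne\emptyset$.
- A subanalytic function of $t>0$ either vanishes for small $t$ or is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\ne0$ and $\alpha$ rational.

**Lemma 2.3.**

(i) *A bounded subanalytic set is a finite union of sets $\varphi((0,1)^k)$, with $\varphi$ analytic on $I^k$. Each component of $\varphi$ can be taken to be zero, or a monomial times an analytic function without zeros on $I^k$.*

(ii) *Let $\Omega_1,\Omega\subset\mathbb C^k$ be convex and open, with $\Omega_1$ relatively compact in $\Omega$. Any family of holomorphic maps $\Omega\to\mathbb C^q$ has a finite subfamily that generates every member on $\Omega_1$, with coefficients holomorphic on $\Omega_1$.*

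(iii) *The critical values of a smooth Fredholm map between second countable Hilbert manifolds form a meager set.*

(iv) *Let $B\subset\mathbb R^k$ be a closed ball, $h:B\to\mathbb R^q$ smooth, and $\eta>0$. For $0<\delta<1$, the set $h(\{\operatorname{rank}Dh<q\})$ is covered by $C\delta^{1-q-\eta}$ balls of radius $\delta$. Here $C$ depends only on $B,q,\eta$ and a bound on finitely many derivatives of $h$.*

The first sentence of (i) is Hironaka's rectilinearization theorem [2, Theorem 0.2]. The second follows by applying [3, Theorem 1.5] to the coordinate functions beforehand. Part (ii) is the Noether property of coherent sheaves [10, Chapter 5] together with Cartan's Theorem B [12, Chapter VII]. Part (iii) is due to Smale [23], and part (iv) to Yomdin [26].

## 3 Stability of SMOPCC

We first show that sets of perturbations such as $\{w:e(w)>\epsilon\}$ have small boundaries. We then use this to describe $e$ near the origin.

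### 3.1 Tame sets of perturbations

**Definition 3.1.** A subset of $U\times I^k$ is *basic* if it has the form

$$\{(w,y):(y,L(y)w)\in T\},$$

where $T\subset\mathbb R^{k+q}$ is subanalytic and $L$ is analytic on $I^k$ with values in the bounded linear maps $\mathcal X\to\mathbb R^q$. A set is *tame* if it is obtained from a basic set by binding some coordinates of $y$ with quantifiers $\exists$ or $\forall$ over $I$. It is *existential* if only $\exists$ is used.

By stacking the maps $L$ we see that Boolean combinations of basic sets are basic. Tame sets are therefore closed under first-order definitions in the variables $y$. Existential sets are closed under finite unions, finite intersections and projections. An analytic substitution $y=\varphi(y')$ between cubes does not change the number of quantifiers. If $w$ is confined to a finite-dimensional affine subspace, a tame set becomes subanalytic.

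**Lemma 3.2.** *The set $\{(w,\sigma)\in U\times I:e(w)>\sigma\}$ is tame.*

*Proof.* Cover $Z$ by finitely many closed cubes in $\mathcal O'\cap\mathbb R^n$, each an affine image $\varphi(I^n)$. By Cauchy's estimates, the value and Jacobian of $F_P+w$ at $\varphi(y)$ have the form $g(y)+L(y)w$, with $g,L$ analytic on $I^n$. Code real variables by a semialgebraic bijection $(0,1)\to\mathbb R$. The relation "$z\in Z$, and $F_P+w$ has value $v$ and Jacobian $V$ at $z$" is then tame. Membership in $S(w)$, and hence the inequality $e(w)>\sigma$, is a first-order formula in this relation and in subanalytic relations. □

The rank of $L(y)$ may vary with $y$. The next lemma removes this difficulty.

**Lemma 3.3.** *For $L$ as in Definition 3.1, we have $L(y)=A(y)\tilde L(y)$, where the matrix $A$ and the map $\tilde L$ are analytic on $I^k$ and every $\tilde L(y):\mathcal X\to\mathbb R^p$ is onto.*

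*Proof.* Extend $L$ holomorphically to a convex complex neighborhood of $I^k$, and apply Lemma 2.3(ii) to the maps $L(\cdot)w$, $w\in\mathcal X$. We obtain $w_1,\dots,w_p$, which we may take orthonormal. Let $A(y)$ have the columns $L(y)w_j$. On a fixed smaller neighborhood, the equation

$$A(y)\lambda(y)=L(y)w$$

has a square integrable holomorphic solution $\lambda$ for every $w$.

Let $\lambda_w$ be the solution orthogonal to all square integrable holomorphic solutions of $A\lambda=0$. The map $w\mapsto\lambda_w$ is linear and has closed graph, so it is bounded. Let $\Pi$ be the orthogonal projection onto the span of the $w_j$. For real $y$ put

$$\tilde L(y)w:=\operatorname{Re}\lambda_{w-\Pi w}(y)+(\langle w,w_j\rangle)_{j=1}^p .$$

Then $A\tilde L=L$, and $\tilde L$ is analytic by Cauchy's estimates. Finally, $\tilde L(y)w_j$ is the $j$th unit vector. □

A *patch* is a set

$$\mathcal M=\{(w,y)\in U\times(0,1)^k:L(y)w=g(y)\},\tag{3.1}$$

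where $L,g$ are analytic on $I^k$ and $L(y):\mathcal X\to\mathbb R^q$ is onto for all $y\in I^k$. The ball $U$ is a patch, with $k=q=0$. Letting $y$ range over a small open neighborhood of $I^k$ gives an analytic Hilbert manifold $\mathcal M^+$ containing $\mathcal M$ as an open subset. On $\mathcal M^+$, the map $(w,y)\mapsto y$ is a submersion and $(w,y)\mapsto w$ is Fredholm of index $k-q$.

For an analytic map $\varphi$ between closed cubes, write $\hat\varphi(w,y)=(w,\varphi(y))$.

**Lemma 3.4.** *A set is existential if and only if it is a finite union of images $\hat\varphi(\mathcal M)$ of patches. The components of $\varphi$ can be taken as in Lemma 2.3(i).*

*Proof.* Such images are existential by definition. Conversely, consider a basic set. By Lemma 3.3 we may assume that $L$ is everywhere onto. Since $U$ is bounded, we may assume that $T$ is bounded and lies over the cube. Write $T$ as a finite union of sets $(\varphi,g)((0,1)^k)$. The basic set is the union of the images under $\hat\varphi$ of the patches $\{L(\varphi(y))w=g(y)\}$. A projection only deletes components of $\varphi$. □

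A *morphism* is a map $\hat\varphi$ that sends one patch into another. It commutes with the projections to $U$, so it is Fredholm of constant index. A subset of a patch $\mathcal M$ is *negligible* if it lies in an existential subset of $\mathcal M$ that is meager in $\mathcal M$.

Submersions are open maps. By Lemma 2.3(iii) and Baire's theorem, the following are therefore equivalent for an existential set $Y\subset\mathcal M$:

$$Y\text{ is meager}\iff Y\text{ has empty interior}\iff\text{the morphisms parametrizing }Y\text{ are nowhere submersive}.\tag{3.2}$$

**Lemma 3.5.** *Let $\mathcal M$ be a patch.*

(i) *Let $p=\hat\varphi:\mathcal M'\to\mathcal M$ be a morphism. Every $x\in\mathcal M$ outside a negligible set is good for $p$, in the following sense. Suppose that $\nu=(w,y^*)\in\mathcal M'^+$ lies over the closed cube and $p(\nu)=x$. Put $J=\{j:y_j^*\in\{0,1\}\}$. Then $p$ maps a neighborhood of $\nu$ in $\mathcal M'^+$ into $\mathcal M$, and $(p,y_J)$ is a submersion at $\nu$.*

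(ii) *Let $D\subset\mathcal M\times I^b$ be existential. For $x$ outside a negligible set, $(x_l,t_l)\in D$ and $(x_l,t_l)\to(x,t)$ imply $t\in\operatorname{cl}D_x$.*

*Proof.* (i) Let $L',g'$ define $\mathcal M'$. Every point of $\mathcal M'^+$ over the closed cube is a limit of points of $\mathcal M'$. The equations defining $\mathcal M$, composed with $p$, vanish on $\mathcal M'$. By the identity theorem they vanish near every such point. This gives the first assertion.

The part of $\mathcal M'^+$ over a relatively open face of the cube, the interior included, is again a patch. On its open subset where $\varphi(y)$ lies in the open cube, $p$ is a Fredholm map into $\mathcal M$ of constant index. The kernel of its differential consists of the vectors $(0,\dot y)$, with $\dot y$ tangent to the face, such that

$$D\varphi(y)\dot y=0,\qquad D_y[L'(y)w-g'(y)]\dot y=0 .$$

A point is critical exactly when the dimension of this kernel exceeds the index. This is a basic condition. Hence the critical values form an existential set, which is meager by Lemma 2.3(iii).

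Remove these values for all faces. At $\nu$, the map $y_J$ is a submersion, and $p$ is a submersion on the level set of $y_J$. Thus $(p,y_J)$ is a submersion.

(ii) Parametrize $D$ by Lemma 3.4, and let $x$ be good for the resulting morphisms into $\mathcal M$. Along a subsequence, the points $(x_l,t_l)$ have preimages in one patch $\mathcal M'$ that converge to a point $\nu$ as in (i). Since $(p,y_J)$ is a submersion, $\nu$ is a limit of points of $p^{-1}(x)$ lying over the open cube. Their images lie in $\{x\}\times D_x$ and converge to $(x,t)$. □

**Theorem 3.6.** *The relative boundary of a tame subset of a patch is negligible. In particular, the boundary in $U$ of a tame set $E\subset U$ lies in a meager existential set.*

*Proof.* We use induction on the number of quantifiers, for all patches at once.

*No quantifiers.* Let $E\subset\mathcal M$ be basic. Apply Lemma 3.3 jointly to the maps defining $E$ and $\mathcal M$. This gives a submersion $\Lambda(w,y)=(y,\tilde L(y)w)$ and subanalytic sets $T_1\subset T_2$ with $E=\Lambda^{-1}(T_1)$ and $\mathcal M=\Lambda^{-1}(T_2)$. The boundary of $T_1$ in $T_2$ is subanalytic. It is nowhere dense in $T_2$, because $T_1$ is a finite union of locally closed sets. Since $\Lambda:\mathcal M\to T_2$ is continuous and open, the preimage of this boundary is basic, is nowhere dense, and contains $\partial E$.

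*Induction step.* A set and its complement have the same boundary, so we may assume that the outer quantifier is $\exists t\in I$. The values $t=0,1$ are covered by the induction hypothesis. It remains to treat

$$E=\{x\in\mathcal M:E'_x\ne\emptyset\},$$

where $E'$ is a subset of the patch $\mathcal M\times(0,1)$ defined with one quantifier fewer.

By induction, $\partial E'$ lies in a meager existential set $Y$. Parametrize $Y$ by morphisms

$$(p_i,t_i):\mathcal M_i\to\mathcal M\times(0,1).$$

Again by induction, the boundary of $(p_i,t_i)^{-1}(E')$ in $\mathcal M_i$ lies in a meager existential set $Y_i$. Parametrize $Y_i$ by morphisms $p_{ij}:\mathcal M_{ij}\to\mathcal M_i$. We also need the existential set

$$D:=\{(x,t,t')\in\mathcal M\times I^2:\ t\ne t',\ \ t,t'\in Y_x\cup\{0,1\}\}.$$

Let $x$ be good for all $p_i$ and all $p_i\circ p_{ij}$, and let it satisfy Lemma 3.5(ii) for $D$. This excludes only a negligible set. We show in three steps that $x\notin\partial E$.

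*Step 1: branches of $Y$.* Let $\nu\in\mathcal M_i$ with $p_i(\nu)=x$. Near $\nu$ the map $p_i$ is a submersion, whereas $(p_i,t_i)$ is nowhere a submersion by (3.2). So $dt_i$ vanishes on $\ker dp_i$, and locally $t_i=\tau\circ p_i$ for a smooth function $\tau$ whose graph lies in $Y$. In particular, $t_i$ is locally constant on $p_i^{-1}(x)$. Thus $Y_x$ is countable. Being subanalytic, it is finite.

*Step 2: membership along a branch.* The fibres of $p_i\circ p_{ij}$ and of $p_i$ over $x$ are finite-dimensional manifolds. If $p_{ij}$ were a submersion from the first to the second at some point, it would be a submersion $\mathcal M_{ij}\to\mathcal M_i$ there, because $p_i\circ p_{ij}$ is one. This contradicts (3.2). By Sard's theorem, the complement of $Y_i$ is therefore dense in $p_i^{-1}(x)$.

In Step 1 we can thus move $\nu$ out of $Y_i$ without changing $t_i(\nu)$. Near $x$, the graph of the corresponding $\tau$ then lies inside $E'$ or is disjoint from it. Choose one such branch through each point of $Y_x$. Near $x$ we obtain continuous functions

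$$0=\tau_0<\tau_1<\dots<\tau_b<\tau_{b+1}=1 .$$

*Step 3: there are no other branches.* Suppose that $x_l\to x$ and that $\sigma_l\in Y_{x_l}$ differs from every $\tau_j(x_l)$. We may assume that $\sigma_l\to\sigma$. For each $j$ we have $(\sigma_l,\tau_j(x_l))\in D_{x_l}$, and hence $(\sigma,\tau_j(x))\in\operatorname{cl}D_x=D_x$. So $\sigma$ belongs to $Y_x\cup\{0,1\}$ and differs from every element of this set, which is impossible.

Over a small connected neighborhood of $x$, the set $Y$ is therefore the union of the graphs of $\tau_1,\dots,\tau_b$. Each band between consecutive graphs of $\tau_0,\dots,\tau_{b+1}$ is connected and misses $\partial E'$. So each band, like each graph, lies inside $E'$ or is disjoint from it. Membership in $E$ is thus constant near $x$. □

### 3.2 The order of stability

A *sector* is a set $\{t\theta:\theta\in B,\ 0<t\le r\}\subset U$, where $B$ is a nonempty open ball in $\mathcal X$ and $r>0$.

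**Proposition 3.7.** *Let $E\subset U$ be tame. There are a meager existential set $\Sigma\subset U$ and constants $c_0,C_0,r_0>0$ with the following property. If*

$$0<r\le r_0,\qquad\|\theta\|<\tfrac12,\qquad d(\theta,\Sigma)>C_0r^{c_0},$$

*then, for some ball $B$ centered at $\theta$, the sector $\{t\theta':\theta'\in B,\ 0<t\le r\}$ lies inside $E$ or is disjoint from $E$.*

*Proof.* By Theorem 3.6, $\partial E$ is covered by finitely many meager sets

$$Y=\{w\in U:L(y)w=g(y)\text{ for some }y\in(0,1)^k\},$$

with $L,g$ as in (3.1). For each of them we construct a meager existential set $\Sigma$ such that, for small $t>0$,

$$t\theta\in Y,\quad\|\theta\|<\tfrac12\quad\Longrightarrow\quad d(\theta,\Sigma)\le C_0t^{c_0}.\tag{3.3}$$

The union of these sets $\Sigma$ then has the required property, because for small $B$ the sector is connected and misses $\partial E$.

Define

$$T:=\{(y,v,t):y\in(0,1)^k,\ 0<t<1,\ tv=g(y),\ \|v\|\le\max\nolimits_{I^k}\|L\|\},$$

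$$T_0:=\{(y,v):(y,v,0)\in\operatorname{cl}T\},\qquad\Sigma:=\{\theta\in U:(y,L(y)\theta)\in T_0\text{ for some }y\in I^k\}.$$

The set $\Sigma$ is existential. By compactness there is a finite-dimensional subspace $V\subset\mathcal X$ such that the maps $L(y)$, $y\in I^k$, have uniformly bounded right inverses with values in $V$.

The supremum of $d((y,v),T_0)$ over $(y,v,t)\in T$, taken to be $0$ if there are no such points, tends to $0$ with $t$ by compactness. It is subanalytic for small $t$, so it is $O(t^{c_0})$ for some $c_0>0$. If $t\theta\in Y$ and $\|\theta\|<1/2$, then $(y,L(y)\theta,t)\in T$ for some $y$. Hence $\|L(y')\theta-v'\|\le Ct^{c_0}$ for some $(y',v')\in T_0$. Correcting $\theta$ by an element of $V$ gives (3.3).

It remains to show that $\Sigma$ is meager. The set $\{(\theta,t)\in U\times(0,1):t\theta\in Y\}$ is meager, since $(\theta,t)\mapsto t\theta$ is continuous and open. By the Kuratowski–Ulam theorem, the slice

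$$K(\theta'):=\{(p,t)\in V\times(0,1):\theta'+p\in U,\ t(\theta'+p)\in Y\}$$

is meager for a dense set of $\theta'\in V^\perp$. Such a slice is subanalytic, so its dimension is at most $\dim V$.

Suppose that $\theta'+p\in\Sigma$. There are $(y_l,v_l,t_l)\in T$ converging to a point $(y,L(y)(\theta'+p),0)$. We can choose $p_l\to p$ in $V$ with $L(y_l)(\theta'+p_l)=v_l$. Then $(p_l,t_l)\in K(\theta')$ for large $l$. So $(p,0)$ lies in $\operatorname{cl}K(\theta')\setminus K(\theta')$, which has dimension less than $\dim V$.

Thus the slices of $\Sigma$ over a dense set of $\theta'$ have empty interior. Then $\Sigma$ has empty interior, and it is meager by (3.2). □

The next lemma says that $\Sigma$ has codimension at least one for the Gaussian measure.

**Lemma 3.8.** *Let $\Sigma\subset U$ be existential and meager. There is an integer $q$ such that, for every $\eta>0$, $R\ge1$ and $0<\delta<1$,*

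$$\operatorname{Prob}\{\|W/R\|\le\tfrac12,\ d(W/R,\Sigma)\le\delta\}\le C_\eta R^q\delta^{1-\eta}.$$

*Proof.* We may assume that $\delta$ is small and that $\Sigma$ is the projection of one patch (3.1). By (3.2),

$$\operatorname{rank}D_y[L(y)w-g(y)]<q\qquad\text{for all }(w,y)\in\mathcal M.\tag{3.4}$$

Take an orthonormal basis of $\mathcal X$ consisting of eigenvectors of the covariance of $W$. Cover $I^k$ by finitely many small closed balls $B$, on each of which $L(y)$ is invertible on the span $V$ of some $q$ basis vectors. Fix such a pair $B,V$. For $\theta'\in V^\perp$ with $\|\theta'\|\le1$, put

$$h(y):=(L(y)|_V)^{-1}\big(g(y)-L(y)\theta'\big),\qquad y\in B.$$

Each derivative of $h$ is bounded uniformly in $\theta'$.

Let $p\in V$ with $\|\theta'+p\|\le1/2$. Suppose that $\theta'+p$ is within $2\delta$ of some $w$ with $(w,y)\in\mathcal M$ and $y\in B$. Then $\|p-h(y)\|\le C\delta$, and so $(\theta'+h(y),y)\in\mathcal M$. Differentiating $L(y)(\theta'+h(y))=g(y)$ and using (3.4), we get $\operatorname{rank}Dh(y)<q$.

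By Lemma 2.3(iv), these points $p$ lie in a subset of $V$ of Lebesgue measure at most $C\delta^{1-\eta}$. The $V$-component of $W/R$ is independent of the $V^\perp$-component and has density at most $CR^q$. Integrating over $\theta'$ and summing over the balls proves the lemma. □

For $\theta\in\mathcal X$, the function $t\mapsto e(t\theta)$ is bounded and subanalytic for small $t>0$. Let $\alpha(\theta)\in[0,\infty]$ be its order at $0$, with $\alpha(\theta)=\infty$ if it vanishes for small $t$.

**Lemma 3.9.** *Outside a meager subset of $U$, the order $\alpha(\theta)$ takes only finitely many values.*

*Proof.* By Lemma 3.2 and Theorem 3.6, the boundary of $\{(w,\sigma):e(w)>\sigma\}$ in $U\times(0,1)$ lies in a meager existential set $Y$. This set contains $(w,e(w))$ whenever $w\in U$ and $0<e(w)<1$. The set

$$Y':=\{(\theta,t,\sigma)\in U\times(0,1)^2:(t\theta,\sigma)\in Y\}$$

is also existential and meager. By Lemma 3.4 it is parametrized by finitely many maps $(\theta,y)\mapsto(\theta,t(y),\sigma(y))$, where $t(y)$ and $\sigma(y)$ are monomials $y^a$ and $y^b$ times analytic functions without zeros on the closed cube.

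Let $\theta$ be good for the projections of these patches to $U$, and suppose that $0<\alpha(\theta)<\infty$. Along some sequence $t_l\downarrow0$, the points $(\theta,t_l,e(t_l\theta))$ have preimages $(\theta,y_l)$ in one patch $\mathcal M$, with $y_l\to y^*$. Let $J_0=\{j:y^*_j=0\}$. Then $a_{J_0}\ne0$, because $t_l\to0$.

By Lemma 3.5(i), the coordinates $y_j$ with $y_j^*\in\{0,1\}$ are part of a local coordinate system on the fibre of $\mathcal M^+$ over $\theta$. In this system, for $j\in J_0$,

$$y_j\partial_j\log t\to a_j,\qquad y_j\partial_j\log\sigma\to b_j$$

as $y\to y^*$ within the open cube. If $a_{J_0}$ and $b_{J_0}$ were linearly independent, $(t,\sigma)$ would have rank two on the fibre at nearby points of $\mathcal M$. The projection to $U$ is a submersion at these points, so the parametrization of $Y'$ would be one too. This contradicts (3.2).

Hence $b_{J_0}=\alpha a_{J_0}$, where $\alpha$ is one of the finitely many ratios $b_j/a_j$. The quotient $e(t_l\theta)/t_l^\alpha$ stays between two positive constants, so $\alpha(\theta)=\alpha$. □

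Call $\alpha\ge0$ *admissible* if there are a nonempty open ball $B$ and $c,r>0$ such that

$$e(t\theta)\ge ct^\alpha\qquad(\theta\in B,\ 0<t\le r).\tag{3.5}$$

The *order of stability* $\alpha^*$ is the infimum of the admissible numbers, with $\inf\emptyset=\infty$. It depends on $P$ only through $F_P$ and $\mathcal X$.

Fix a linear functional $\ell$ of norm one on $\mathcal X$. For rational $b,\alpha\ge0$, and with $0^0=1$, the set

$$E_{b,\alpha}:=\{w\in U:e(w)>b|\ell(w)|^\alpha\}$$

is tame by Lemma 3.2.

**Theorem 3.10.** *Let Assumption 2.2 hold.*

(i) *If $\alpha^*<\infty$, then $\alpha^*$ is rational and admissible. There are a Borel set $\mathcal G\subset\mathcal X$ with $\operatorname{Prob}\{W\in\mathcal G\}=1$ and a continuous function $h:\mathcal G\to[0,\infty)$ with $\operatorname{Prob}\{h(W)>0\}>0$ such that*

$$\lim_{t\downarrow0,\ \theta'\to\theta}t^{-\alpha^*}e(t\theta')=h(\theta)\qquad(\theta\in\mathcal G).\tag{3.6}$$

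(ii) *If $\alpha^*=\infty$, the set $E_{0,0}=\{w\in U:e(w)>0\}$ contains no sector.*

(iii) *We have $\alpha^*>0$ if and only if $\lim_{t\downarrow0}e(t\theta)=0$ for a dense set of $\theta\in\mathcal X$.*

*Proof.* Call $\theta$ *regular* for a tame set $E$ if some sector over a ball centered at $\theta$ lies inside $E$ or is disjoint from it. Regular directions form an open set that is invariant under positive scaling. By Proposition 3.7, it contains every $\theta\notin\operatorname{cl}\Sigma$ with $\|\theta\|<1/2$. Letting $\delta\downarrow0$ in Lemma 3.8, for each integer $R$, shows that $W$ is regular w.p.1.

Let $\mathcal G$ consist of the $\theta$ with $\ell(\theta)\ne0$ that are regular for all $E_{b,\alpha}$. It is a $G_\delta$ set of full Gaussian measure, and hence dense.

Suppose that $\theta\in\mathcal G$ and $\alpha(\theta)<\infty$. For some rational $b>0$ we have $t\theta\in E_{b,\alpha(\theta)}$ for all small $t$. By regularity this set contains a sector around $\theta$, so $\alpha(\theta)$ is admissible. Thus

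$$\alpha(\theta)\ge\alpha^*\qquad(\theta\in\mathcal G).\tag{3.7}$$

Since $\mathcal G$ is dense, (ii) follows.

Let $\alpha$ be admissible, and scale the ball in (3.5) into $U$. It contains a point $\theta\in\mathcal G$ outside the meager set of Lemma 3.9. Then $\alpha(\theta)\le\alpha$, the number $\alpha(\theta)$ is admissible, and it belongs to a fixed finite set of rationals. So a finite $\alpha^*$ is rational and admissible. Together with (3.7), this proves (iii).

Now let $\alpha^*<\infty$. By (3.7), the limit $h(\theta):=\lim_{t\downarrow0}t^{-\alpha^*}e(t\theta)$ exists and is finite on $\mathcal G$. If a rational $b\ge0$ is smaller than $h(\theta)/|\ell(\theta)|^{\alpha^*}$, regularity puts a sector around $\theta$ inside $E_{b,\alpha^*}$. If $b$ is larger, it puts one outside. This proves (3.6), which implies continuity of $h$. Finally, (3.5) with $\alpha=\alpha^*$ gives $h\ge c$ on $B\cap\mathcal G$. □

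## 4 Empirical Probability Measure

Let $\xi^1,\xi^2,\dots$ be independent with distribution $P$, and put

$$w^N:=\frac1N\sum_{k=1}^NF(\cdot,\xi^k)-F_P .$$

Then $w^N\in\mathcal X$ w.p.1, and $S(w^N)$ is the SAA solution set. Independent copies of the whole sequence $(w^N)_{N\ge1}$ are denoted by $(w_i^N)_{N\ge1}$. Five copies can be made from one stream of data by splitting its indices modulo five.

### 4.1 Five replications

**Lemma 4.1.** *Put $\epsilon_N=N^{-1/20}$. There is $C$ such that, for all $N$ and all Borel sets $A\subset\mathcal X$,*

$$\operatorname{Prob}\{\sqrt N w^N\in A\}\le\operatorname{Prob}\{d(W,A)\le5\epsilon_N\}+C\epsilon_N .$$

*Proof.* Restriction of square integrable holomorphic maps from $\mathcal O$ to $\mathcal O'$ is a Hilbert–Schmidt operator, since the Bergman kernel of $\mathcal O$ is bounded on $\mathcal O'$. So the ambient Hilbert space has orthogonal projections $\Pi_k$ of rank $k$ with $\mathbb E\|X-\Pi_kX\|^2\le C/k$. The same bound holds for $\sqrt Nw^N$ and $W$, which have the covariance of $X$. Take $k=\lceil\epsilon_N^{-3}\rceil$. Each of these two elements is then within $\epsilon_N$ of its projection, except with probability $C\epsilon_N$.

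Yurinskii's coupling [22, Chapter 10] states the following. For $\epsilon>0$, a sum of independent centered vectors $\zeta_j\in\mathbb R^k$ can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $C\mu(1+|\log\mu|/k)$. Here $C$ is universal and $\mu=k\epsilon^{-3}\sum_j\mathbb E\|\zeta_j\|^3$.

For $\Pi_k\sqrt Nw^N$ and $\epsilon=\epsilon_N$ we have $\mu=O(N^{-1/5})$. Adding the three errors proves the lemma. □

**Proposition 4.2.** *Suppose that a tame set $E\subset U$ contains no sector. There are $C,\beta>0$ such that, for all $N_0\ge1$,*

$$\operatorname{Prob}\{w^{N_0}\in E\}\le CN_0^{-\beta},\tag{4.1}$$

$$\operatorname{Prob}\{w_1^N,w_2^N,w_3^N\in E\text{ for some }N\ge N_0\}\le CN_0^{-\beta}.\tag{4.2}$$

*Proof.* Take $\Sigma,c_0,C_0,r_0$ from Proposition 3.7 and $q$ from Lemma 3.8. Fix $0<a<\min\{1/20,c_0/4\}$ and $\eta=1/(12(q+1))$. For large $N_0$ put

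$$\delta=N_0^{-a},\qquad R=\delta^{-\eta},\qquad r=R/\sqrt{N_0},\qquad\Theta^N=w^N/r .$$

Then $r\le r_0$ and $C_0r^{c_0}\le\delta$. Define

$$A(\rho):=\{\theta:\|\theta\|\le\tfrac14+\rho,\ d(\theta,\Sigma)\le\rho\}.$$

Since $E$ contains no sector, Proposition 3.7 gives

$$w^N\in E,\quad\|\Theta^N\|\le\tfrac14\quad\Longrightarrow\quad\Theta^N\in A(\delta).\tag{4.3}$$

By Doob's inequality,

$$\operatorname{Prob}\Big\{\max_{N_0\le N\le2N_0}\|\Theta^N\|>\tfrac14\Big\}\le CR^{-2}.\tag{4.4}$$

For $N_0\le N\le3N_0$ we have $\Theta^N=\sqrt Nw^N/R_N$ with $R\le R_N\le2R$. Lemmas 4.1 and 3.8 yield

$$\operatorname{Prob}\{\Theta^N\in A(2\delta)\}\le\operatorname{Prob}\{W/R_N\in A(7\delta)\}+C\delta\le C\delta^{11/12}.\tag{4.5}$$

These three estimates prove (4.1).

For (4.2) we compare a hitting probability with an occupation time, a classical device for transient random walks (cf. [7]). Let $\tau$ be the first $N\in[N_0,2N_0]$ at which $\Theta_1^N,\Theta_2^N,\Theta_3^N$ all lie in $A(\delta)$, with $\tau=\infty$ if there is none. If $\Delta_j$ denotes the sum of the $j$ copies of $X$ following time $N$, then

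$$\Theta^{N+j}-\Theta^N=\frac{\Delta_j/r-j\Theta^N}{N+j}.$$

Let $0\le j\le c_1N_0\delta^2$, with $c_1>0$ small. If $\Theta^N\in A(\delta)$, then $j\|\Theta^N\|/N_0\le\delta/2$. Moreover,

$$\operatorname{Prob}\Big\{\frac{\|\Delta_j\|}{rN_0}>\frac\delta2\Big\}\le\frac{4j\,\mathbb E\|X\|^2}{R^2N_0\delta^2}\le\frac16 .$$

So, given $\tau<\infty$, the three points $\Theta_i^{\tau+j}$ all lie in $A(2\delta)$ with probability at least $1/2$. Summing over $j$, and using independence and (4.5), we get

$$\tfrac12c_1N_0\delta^2\operatorname{Prob}\{\tau<\infty\}\le\sum_{N=N_0}^{3N_0}\operatorname{Prob}\{\Theta^N\in A(2\delta)\}^3\le CN_0\delta^{11/4}.$$

Hence $\operatorname{Prob}\{\tau<\infty\}\le C\delta^{3/4}$. By (4.3) and (4.4), the three copies lie in $E$ at a common time in $[N_0,2N_0]$ with probability at most $C(\delta^{3/4}+R^{-2})$. This is bounded by a negative power of $N_0$. Summing over the blocks $[2^lN_0,2^{l+1}N_0]$ gives (4.2). □

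We use the metric median of Nemirovski and Yudin [20]; see also [13]. Put $S_i^N=S(w_i^N)$ for $i=1,\dots,5$. Let $\rho_i$ be the third smallest of the five numbers $\mathbb H(S_i^N,S_j^N)$, $j=1,\dots,5$. The *median* $\hat S^N$ is the set $S_i^N$ with least $\rho_i$, ties being broken by index. It has no tuning parameter.

**Theorem 4.3.** *Let Assumption 2.2 hold, let $S$ be any of the solution sets of Section 2.1, and put $\gamma=\alpha^*/2$. Then $\gamma$ is a nonnegative rational number or $\infty$, and the following hold.*

(i) *If $\gamma<\infty$, then $N^\gamma e(w^N)$ converges in distribution to the finite random variable $h(W)$, which is positive with positive probability.*

(ii) *If $0<\gamma<\infty$, then for every $\gamma'\in(0,\gamma)$ there are $C,\beta>0$ such that*

$$\operatorname{Prob}\{\mathbb H(\hat S^N,S(0))>N^{-\gamma'}\text{ for some }N\ge N_0\}\le CN_0^{-\beta}\qquad(N_0\ge1).\tag{4.6}$$

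*Moreover, w.p.1,*

$$\limsup_{N\to\infty}\frac{\log\mathbb H(\hat S^N,S(0))}{\log N}=-\gamma .$$

(iii) *If $\gamma=\infty$, then $\operatorname{Prob}\{e(w^N)>0\}\le CN^{-\beta}$ for some $C,\beta>0$. W.p.1, $\mathbb H(\hat S^N,S(0))=0$ for all large $N$.*

(iv) *The following are equivalent:*

- *(a) $\mathbb H(S(t\theta),S(0))\to0$ as $t\downarrow0$ for a dense set of directions $\theta\in\mathcal X$;*
- *(b) $\mathbb H(S(w^N),S(0))\to0$ in probability;*
- *(c) $\mathbb H(\hat S^N,S(0))\to0$ w.p.1.*

*Proof.* Rationality is part of Theorem 3.10. By the central limit theorem in Hilbert space, $\sqrt Nw^N$ converges in distribution to $W$. So (i) follows from (3.6) and the extended continuous mapping theorem [24, Theorem 1.11.1].

*Upper bounds.* Suppose that three of the five sets are within $\epsilon$ of $S(0)$. Then $\min_i\rho_i\le2\epsilon$, so at least three of the five sets are within $2\epsilon$ of $\hat S^N$. Two triples out of five must overlap. Hence

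$$\mathbb H(\hat S^N,S(0))\le3\epsilon.\tag{4.7}$$

For $0<\eta<1/2$, Doob's inequality on dyadic blocks gives

$$\operatorname{Prob}\{\|w^N\|\ge N^{\eta-1/2}\text{ for some }N\ge N_0\}\le CN_0^{-2\eta}.\tag{4.8}$$

In case (ii), choose a rational $\alpha\in(2\gamma',2\gamma)$ and $\eta>0$ with $\alpha(1/2-\eta)>\gamma'$. The set $E_{1,\alpha}$ contains no sector. Otherwise we could shrink the ball of that sector away from $\ker\ell$, and $\alpha$ would be admissible.

Apply (4.2) to each of the ten triples of replications, and (4.8) to each replication. Except on an event of probability $CN_0^{-\beta}$, at every time $N\ge N_0$ at least three replications satisfy

$$e(w_i^N)\le|\ell(w_i^N)|^\alpha<N^{-\alpha(1/2-\eta)}.$$

By (4.7), this proves (4.6) for large $N_0$, and hence for all $N_0$ after enlarging $C$.

In case (iii), the set $E_{0,0}$ contains no sector by Theorem 3.10(ii). The assertions follow in the same way from (4.1), (4.2), (4.7) and (4.8).

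*Lower bound.* Let $\gamma<\infty$, and take $B,c$ from (3.5) with $\alpha=\alpha^*$. The probability that $\sqrt Nw_i^N\in B$ for all five $i$ is bounded away from zero for large $N$. So this event occurs infinitely often with positive probability, and then w.p.1 by the Hewitt–Savage law. Since $\hat S^N$ is one of the five sets,

$$\mathbb H(\hat S^N,S(0))\ge cN^{-\gamma}\quad\text{infinitely often, w.p.1.}\tag{4.9}$$

This completes (ii).

*Equivalence.* Each of (a), (b) and (c) is equivalent to $\gamma>0$. For (a) this is Theorem 3.10(iii). For (b) it follows from (i) and (iii). For (c) it follows from (ii), (iii) and (4.9). □

### 4.2 Sharpness

An *$R$-rule* is any sequence of maps $\Psi_N$, each assigning a subset of $\mathbb R^n$ to an $R$-tuple of subsets of $\mathbb R^n$. Its output at time $N$ is $\Psi_N(S_1^N,\dots,S_R^N)$. The median is a 5-rule. A rule may ignore some of its inputs, so a negative result for $R$ also holds for smaller values.

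**Theorem 4.4.** *Let $S$ be the Pareto set, and let $\xi$ be standard Gaussian in $\mathbb R^2$.*

(i) *There are two problems (1.1) with polynomial integrands, satisfying Assumption 2.2, for which SAA converges to the true Pareto set in probability but not w.p.1. No 4-rule converges to the true Pareto set w.p.1 on both.*

(ii) *There are two problems (1.1) with $C^\infty$ integrands for which SAA converges to the true Pareto set in probability, while for no $R$ does an $R$-rule converge to it w.p.1 on both.*

*Proof.* *Construction.* Let $z=(y,b)\in Z=[-1,1]^2\times[-1,2]$, with the constraint $0\le b\perp1-b\ge0$. The feasible set consists of the squares $\Gamma_b=[-1,1]^2\times\{b\}$, $b=0,1$. Given a smooth function $g$ on $\mathbb R^2$ with $g(0)=0$, take the five objectives

$$f(z,\xi)=(1-b)\big(y_1,\ y_2,\ -y_1-y_2,\ \psi(y)\big)+b\big(\xi_1,\ \xi_2,\ -\xi_1-\xi_2,\ 0,\ 0\big).$$

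In problem A, $\psi(y)=(g(y),-\|y\|^2)$. In problem B, $\psi(y)=(-g(y),-1)$.

Replace $\xi$ by a mean $x\in(-1,1)^2$. The first three objectives sum to zero. So domination can occur only between $(x,0)$ and the points of $\Gamma_1$, and it is decided by the signs of $\psi(x)$. With $\Gamma=\Gamma_0\cup\Gamma_1$, the Pareto sets are as follows.

| | $x=0$ (true problem) | $g(x)>0$ | $g(x)<0$ |
|---|---|---|---|
| A | $\Gamma$ | $\Gamma$ | $\Gamma_0$ |
| B | $\Gamma_0$ | $\Gamma_0$ | $\Gamma$ |

Let $R$ be even, and let $x_i^N$ be the sample mean of $\xi$ in replication $i$. W.p.1 these means eventually lie in $(-1,1)^2$. Let $\Omega_N$ be the event that $g(x_i^N)<0$ for odd $i\le R$ and $g(x_i^N)>0$ for even $i\le R$. Let $\Omega_N'$ be the event with odd and even exchanged.

Suppose that $\Omega_N$ occurs infinitely often w.p.1. For large $N$, problem A on $\Omega_N$ and problem B on $\Omega_N'$ give the same input $(\Gamma_0,\Gamma,\dots,\Gamma_0,\Gamma)$. Since $\mathbb H(\Gamma_0,\Gamma)=1$, the value of $\Psi_N$ on this input is at distance at least $1/2$ from $\Gamma$ or from $\Gamma_0$. Let $T_A$ and $T_B$ be the corresponding deterministic sets of times.

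With positive probability, $\Omega_N$ occurs infinitely often along $T_A$ or along $T_B$. In the first case the rule fails on A. In the second case, by symmetry, $\Omega_N'$ occurs infinitely often along $T_B$ with positive probability, and the rule fails on B. The first replication shows that SAA itself fails w.p.1 on both problems.

It therefore suffices to choose $g$ so that $\operatorname{Prob}\{g(x_1^N)>0\}\to1$, while $\Omega_N$ occurs infinitely often w.p.1.

*Part (i).* Take $g(y)=y_2^2-y_1^4$ and $R=4$. Since $\sqrt Nx_1^N$ is standard Gaussian, $\operatorname{Prob}\{g(x_1^N)>0\}\to1$.

The second coordinates of $Nx_1^N$ and $Nx_3^N$ form a planar Gaussian random walk. By recurrence it visits $(-1,1)^2$ at infinitely many times, and these times are independent of the other six coordinates. At such a time, $\Omega_N$ occurs provided that

$$|(x_i^N)_1|\ge N^{-1/2}\quad(i=1,3),\qquad|(x_i^N)_1|\le N^{-1/2}<|(x_i^N)_2|\quad(i=2,4).$$

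These inequalities have a positive probability that does not depend on $N$. So $\Omega_N$ occurs infinitely often with positive probability, and then w.p.1 by the Hewitt–Savage law.

*Part (ii).* Let $K_j^-=\{y:j|y_2|<|y_1|\}$ and $K_j^+=\{y:j|y_2|>|y_1|\}$. Consider the event that $x_i^N\in K_j^-$ for odd $i\le2j$ and $x_i^N\in K_j^+$ for even $i\le2j$. Its probability is positive and does not depend on $N$, so it too occurs infinitely often w.p.1.

The means are nonzero and tend to zero w.p.1. Starting from $r_1=1$, we can therefore choose $0<r_{j+1}<r_j/2$ with the following property. With probability at least $1-2^{-j}$, the event occurs at some time $N\ge j$ at which all $2j$ means lie in the annulus $A_j=\{r_{j+1}<\|y\|<r_j\}$.

Every open set is the positivity set of a nonnegative smooth function. So there is a smooth $g$ that is negative exactly on $\bigcup_j(A_j\cap K_j^-)$ and positive exactly on $\bigcup_j(A_j\cap K_j^+)$. In particular $g(0)=0$. By the Borel–Cantelli lemma, $\Omega_N$ occurs infinitely often w.p.1 for every even $R$. Finally, for each $j$,

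$$\limsup_{N\to\infty}\operatorname{Prob}\{g(x_1^N)\le0\}\le\frac2\pi\arctan\frac1j ,$$

so $\operatorname{Prob}\{g(x_1^N)>0\}\to1$. □

**Remark 4.5.** (i) In Theorem 4.4(i), one replication fails with probability of order $N^{-1/2}$, and the median with probability of order $N^{-3/2}$. Exponential estimates such as those of [8, 18] therefore cannot replace the polynomial bound (4.6) under Assumption 2.2 alone.

(ii) Theorem 4.4 concerns rules that see only the current solution sets. It does not cover procedures that use the raw sample or earlier solution sets, or that modify the SAA problem, as the relaxation in [15] does.
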